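\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\sg}{\bm{\sigma}}
\newcommand{\hs}{\hat{\bm{\sigma}}}
\newcommand{\ta}{\bm{\tau}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Lap}{Lap}
\DeclareMathOperator{\Bern}{Bern}

\begin{document}
\title{The Exact Error Exponent of Edge-Private Community Recovery over Stochastic Block Models}
\author{Claude}
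\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the minimax misclassification rate of the binary stochastic block model (SBM) under $\epsilon$-edge differential privacy (DP). It equals $\exp(-(1+o(1))\Ex)$ whenever $\Ex\to\infty$, where $\Ex$ is the Chernoff exponent of a single vertex with its tilt capped at $\epsilon$. Earlier work located this exponent only up to constant factors. We also give a pure DP algorithm that comes arbitrarily close to the exponent. It runs in linear time once $\Ex$ exceeds a constant times $\sqrt{\log n}$, which includes graphs of logarithmic degree with a fixed privacy budget. The algorithm combines a blockwise noisy power iteration with a refinement in which the two endpoints of each edge divide its budget adaptively.
\end{abstract}

\begin{IEEEkeywords}
Differential Privacy, Stochastic Block Model, Community Detection, Minimax Rate, Power Iteration.
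\end{IEEEkeywords}

\section{Introduction}

The Stochastic Block Model (SBM) is the standard test case for community detection \cite{abbe}. In its binary form, $n$ vertices are split into two communities, and a pair is joined with probability $p$ inside a community and $q<p$ across. Without privacy, the smallest achievable fraction of misclassified vertices is known down to the constant in its exponent \cite{zz}. A spectral estimate followed by a round of neighbor voting attains it \cite{gmzz}.

When the edges record sensitive relationships, the output should reveal little about any one of them. Edge differential privacy (DP) \cite{dr} makes this precise through a budget $\epsilon$. Koskela, Seif and Goldsmith \cite{ksg} asked what it costs to label all but a $\beta$ fraction of the vertices with probability $1-\eta$ under this constraint. They gave a necessary condition and three spectral mechanisms, with a wide gap in between. Their necessary condition \cite[Thm.~III.1]{ksg} involves $p$ and $q$ only through $1-p^2-q^2$, so it does not tighten as $p-q\to0$. Their guarantee for the noisy power iteration \cite[Thm.~III.4]{ksg} is informative at fixed $\epsilon$ only when $p-q\gg n^{-1/2}$.

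\textbf{Related Work.} Put $d=n(p+q)/2$ and $\gamma=(p-q)/(p+q)$. The closest statistical result is due to Chen et al.\ \cite{chen}. Their exponential-time $\epsilon$-DP mechanism has error $\exp(-\Omega(\min\{\gamma^2d,\epsilon\gamma d\}))$, and their packing bound shows that the dependence on $\epsilon$ is right up to a constant factor. Chen, Sridharan and Steurer \cite{css} recently obtained weak recovery and vanishing error in polynomial time under pure DP. Sufficient conditions for private exact recovery appear in \cite{snvt,chen,nv}. Private spectral methods are analyzed in \cite{hehir,kspg}, and node privacy in \cite{kz,mklz}.

The closest algorithmic result is due to Cohen-Addad et al.\ \cite{cekkl}. They privatize the method of \cite{cms} and obtain exact recovery in near-linear time. Their algorithm is $(\epsilon,\delta)$-DP and needs degrees of order $\log^{3/2}n$ when $\epsilon$ is fixed and $\delta=n^{-\Theta(1)}$.

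\textbf{Key Outstanding Challenge.} A constant factor in the exponent changes the error by a power, so these results leave the price of privacy open. The obvious approach also loses such a factor. Each edge enters the votes of both its endpoints, so adding Laplace noise to all votes leaves each vertex with a budget of only $\epsilon/2$. The lower bound below corresponds to a budget of $\epsilon$ per vertex.

\textbf{Contributions.} Let $0<q<p\le 1/2$ and define
\begin{equation}\label{eq:E}
\Ex=\max_{0\le\theta\le\epsilon}\ -\frac n2\log\Big[(1-p+pe^{-\theta})(1-q+qe^{\theta})\Big].
\end{equation}
\begin{enumerate}
\item \textbf{Lower Bound:} Every $\epsilon$-edge DP estimator has worst-case expected error at least $e^{-(1+o(1))\Ex}$. This remains true for small $\delta>0$. Below the non-private exact recovery threshold, it also holds with high probability.
\item \textbf{Noise-Reduction Refinement:} We turn any private estimate with small constant error into one with expected error $e^{-(1-\alpha)\Ex}$, for any fixed $\alpha>0$. This takes linear time and removes the factor of two.
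\item \textbf{Block Noisy Power Iteration:} We compute the starting estimate under pure DP in linear time whenever $\Ex\ge C\sqrt{\log n}$.
\item \textbf{Tradeoff:} Hence the minimax rate is $e^{-(1+o(1))\Ex}$. Over a wide range of $\eta$, including $\eta=\beta$, the threshold for $(\beta,\eta)$-accurate recovery is $\Ex=(1+o(1))\log(1/\beta)$.
\end{enumerate}

\textbf{Notation.} Matrices and vectors are in boldface. $\Lap(\nu)$ has density $e^{-|z|/\nu}/(2\nu)$. We write $\sg^v$ for $\sg$ with coordinate $v$ negated, and $E$ for the edge set. Running times count arithmetic operations and random draws at unit cost.

\section{Problem Statement \& Preliminaries}

Let $n$ be even and $\sg\in\{\pm1\}^n$. Under $\Pr_{\sg}$, the entries $A_{uv}=A_{vu}$, $u<v$, of the adjacency matrix are independent. They are $\Bern(p)$ if $\sigma_u=\sigma_v$ and $\Bern(q)$ otherwise. The parameters $0<q<p\le1/2$ are public, and $p,q,\epsilon$ may depend on $n$. The labels range over
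\[
\Sigma_n=\{\sg:|\mathbf 1^\top\sg|\le r_n\},\qquad 2\le r_n=o(n).
\]
Thus the upper bounds cover equal communities. As in \cite{zz}, the lower bound uses the freedom to change the sizes by one vertex.

\begin{definition}[Accuracy]
Let $\err(\x,\sg)=\frac1n\min_{s=\pm1}\operatorname{Ham}(\x,s\sg)$. An estimator $\hs$ is $(\beta,\eta)$-accurate if $\Pr_{\sg}(\err(\hs,\sg)>\beta)\le\eta$ for all $\sg\in\Sigma_n$. Its risk is $\max_{\sg\in\Sigma_n}\E_{\sg}\err(\hs,\sg)$.
\end{definition}

\begin{definition}[Edge DP]
A mechanism $\mathcal M$ is $(\epsilon,\delta)$-edge DP if $\Pr(\mathcal M(\A)\in\mathcal S)\le e^\epsilon\Pr(\mathcal M(\A')\in\mathcal S)+\delta$ for all sets $\mathcal S$ and all graphs $\A,\A'$ differing in one edge. For $\delta=0$ we say $\epsilon$-edge DP. The infimum of the risk over $(\epsilon,\delta)$-edge DP estimators is denoted $\mathcal R^*(\epsilon,\delta)$.
\end{definition}

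\textbf{The Exponent.} Put $\mu=n(p-q)/2$ and
\[
\phi_p(\theta)=-\log(1-p+pe^{-\theta}),\qquad \phi_q(\theta)=-\log(1-q+qe^{\theta}),\qquad J=\tfrac n2(\phi_p+\phi_q).
\]
The tilted probabilities $p_\theta=pe^{-\theta+\phi_p(\theta)}$ and $q_\theta=qe^{\theta+\phi_q(\theta)}$ are decreasing and increasing in $\theta$, respectively. They meet at
\[
\theta^*=\frac12\log\frac{p(1-q)}{q(1-p)},\qquad\text{with common value}\qquad \pi_*=\frac{\sqrt{pq}}{\sqrt{pq}+\sqrt{(1-p)(1-q)}}.
\]
Since $J(0)=0$ and $J'=\frac n2(p_\theta-q_\theta)$, the function $J$ is concave and peaks at $\theta^*$. So $\Ex=J(\min\{\epsilon,\theta^*\})$. The peak value
\[
\Ex_\infty=J(\theta^*)=-n\log\big(\sqrt{pq}+\sqrt{(1-p)(1-q)}\big)
\]
is the non-private exponent of \cite{zz}. Throughout, $n\to\infty$ and $\Ex\to\infty$.

\begin{lemma}\label{lem:J}
Let $0<\theta\le\theta^*$ and $L\ge1$.
\begin{enumerate}
\item[(a)] $\frac12(1-e^{-\theta})\mu\le J(\theta)\le\theta\mu$.
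\item[(b)] If $\theta\le L$, then $p\theta\le2L(p-q)$ and $\theta\mu\le4LJ(\theta)$.
\item[(c)] If $\theta\ge L$, then $J(\theta)\le(1+16e^{-L})J(L)$.
\item[(d)] $n\pi_*\theta^2\le18J(\theta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $x=p(1-q)$ and $y=q(1-p)$, so that $x-y=p-q$ and $e^{2\theta^*}=x/y$.

(a) The product in \eqref{eq:E} equals $1-(1-e^{-\theta})(x-ye^\theta)$, and $x-ye^\theta\ge x-\sqrt{xy}\ge(p-q)/2$. This gives the lower bound. The upper bound follows from concavity and $J'(0)=\mu$.

(b) If $q\ge p/2$, then $2\theta^*\le(x-y)/y\le4(p-q)/p$. Otherwise $p\le2(p-q)$. The second claim follows from (a) and $1-e^{-\theta}\ge\theta/(2L)$.

(c) When $\theta^*\ge1$ we have $p-q\ge(1-e^{-2})p/2$, so (a) gives $J(1)\ge np/16$. Since $\phi_q$ decreases, $J(\theta)-J(L)\le\frac n2(\phi_p(\theta)-\phi_p(L))\le npe^{-L}\le16e^{-L}J(L)$.

(d) For $\theta\le1$, part (b) gives $n\pi_*\theta^2\le np\theta^2\le4\theta\mu\le16J(\theta)$. For $\theta>1$, use $\pi_*\le p_\theta\le2pe^{-\theta}$, $\theta^2e^{-\theta}\le4e^{-2}$ and $J(\theta)\ge np/16$.
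\end{proof}

\section{Main Results \& Discussions}

We begin with the lower bound. We then analyze the refinement and the power iteration that supplies its input. Theorem~\ref{thm:main} combines the three.

\subsection{General Lower Bound for Edge DP Community Recovery}

Let $\Q_{\sg,v}$ be the law of the graph when every pair containing $v$ is $\Bern(\pi_*)$ and all other pairs follow $\Pr_{\sg}$. We say that $v$ is \emph{tied}. Note that $\Q_{\sg,v}=\Q_{\sg^v,v}$. We reach a tie in two moves: an exponential tilt, paid for in likelihood, and then edge edits, paid for by group privacy. The reduction to one vertex follows \cite{zz}. Couplings are a standard tool for private lower bounds \cite{asz,chen,ksg}.

\begin{lemma}[Cost of a Tie]\label{lem:tie}
Let $n\ge10$ and $|\mathbf 1^\top\sg|\le2$, and let $\hs$ be $(\epsilon,\delta)$-edge DP. For every vertex $v$ and set $\mathcal S$,
\[
\Pr_{\sg}(\hs\in\mathcal S)\ge e^{-\Ex-\Ex^{3/4}-3}\Big(\Q_{\sg,v}(\hs\in\mathcal S)-36\,\Ex^{-1/2}\Big)-\frac\delta\epsilon .
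\]
\end{lemma}
\begin{proof}
Let $\theta=\min\{\epsilon,\theta^*\}$ and $M_v(\A)=\sum_{u\ne v}\sigma_u\sigma_vA_{uv}$. Let $n_1$ and $n_2$ count the vertices $u\neq v$ with $\sigma_u=\sigma_v$ and $\sigma_u\neq\sigma_v$. Put $J_1=n_1\phi_p(\theta)+n_2\phi_q(\theta)$. We have $0\le-\phi_q(\theta)\le\phi_p(\theta)\le\log2$, so $|J_1-J(\theta)|\le3$.

Draw $\mathbf X$ from the SBM with $p,q$ replaced by $p_\theta,q_\theta$ on the pairs containing $v$. The density of $\Pr_{\sg}$ with respect to the law of $\mathbf X$ is $e^{\theta M_v-J_1}$. Since $q_\theta\le\pi_*\le p_\theta$, we can couple $\mathbf X$ with $\mathbf Y\sim\Q_{\sg,v}$ so that $\mathbf Y$ arises by deleting edges from $v$ to its own community and adding edges from $v$ to the other one. The number of edits is then $D=M_v(\mathbf X)-M_v(\mathbf Y)$. If $\theta<\epsilon$, then $\theta=\theta^*$ and $D=0$. In every case, therefore, $\epsilon D=\theta D$.

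Write $f(\A)=\Pr(\hs(\A)\in\mathcal S)$ for a fixed graph $\A$. Group privacy gives $f(\mathbf X)\ge e^{-\theta D}f(\mathbf Y)-\delta/(e^\epsilon-1)$. Hence
\[
\Pr_{\sg}(\hs\in\mathcal S)=\E\big[e^{\theta M_v(\mathbf X)-J_1}f(\mathbf X)\big]\ge\E\big[e^{\theta M_v(\mathbf Y)-J_1}f(\mathbf Y)\big]-\delta/\epsilon .
\]
Since $|n_1-n_2|\le3$, Lemma~\ref{lem:J}(d) gives
\begin{equation}\label{eq:second}
\E\big(\theta M_v(\mathbf Y)\big)^2\le\theta^2(n\pi_*+9\pi_*^2)\le36J(\theta).
\end{equation}
So $\theta M_v(\mathbf Y)\ge-\Ex^{3/4}$ except with probability $36\,\Ex^{-1/2}$, and the claim follows.
\end{proof}

Below the exact recovery threshold, a tie planted at a random vertex cannot be detected.

\begin{lemma}\label{lem:hidden}
Fix $\alpha>0$ and suppose $\Ex_\infty\le(1-\alpha)\log n$. If $\mathbf 1^\top\sg=0$, the total variation distance between $\frac1n\sum_v\Q_{\sg,v}$ and $\Pr_{\sg}$ tends to zero.
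\end{lemma}
\begin{proof}
Taking $\theta=\theta^*$ above shows that $\Lambda_v=d\Q_{\sg,v}/d\Pr_{\sg}\le\exp(\Ex_\infty+3-\theta^*M_v)$. By \eqref{eq:second} and Markov's inequality, $\Q_{\sg,v}(\Lambda_v>n^{1-\alpha/2})\to0$. So $\bar\Lambda_v=\Lambda_v\mathbf 1\{\Lambda_v\le n^{1-\alpha/2}\}$ satisfies $\E_{\sg}\bar\Lambda_v=1-o(1)$ and $\E_{\sg}\bar\Lambda_v^2\le n^{1-\alpha/2}$.

For $u\ne v$, both $\Lambda_u$ and $\Lambda_v$ are products of independent factors of mean one, and they share only the factor of the pair $\{u,v\}$. If that pair has edge probability $\pi\in\{p,q\}$, then
\[
\E_{\sg}\bar\Lambda_u\bar\Lambda_v\le\E_{\sg}\Lambda_u\Lambda_v=\frac{\pi_*^2}{\pi}+\frac{(1-\pi_*)^2}{1-\pi}=e^{2\Ex_\infty/n}=1+o(1).
\]
Thus $\frac1n\sum_v\bar\Lambda_v\to1$ in $L^2$, while $\frac1n\sum_v(\Lambda_v-\bar\Lambda_v)\to0$ in $L^1$.
\end{proof}

\begin{theorem}[Necessary Condition]\label{thm:lower}
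Fix $\alpha\in(0,1)$ and let $\delta\le\epsilon e^{-(1+\alpha)\Ex}$. Every $(\epsilon,\delta)$-edge DP estimator $\hs$ satisfies the following.
\begin{enumerate}
\item[(i)] Its risk is at least $e^{-(1+o(1))\Ex}$. In particular, $(\beta,\eta)$-accuracy requires $\beta+\eta\ge e^{-(1+o(1))\Ex}$.
\item[(ii)] If $\Ex_\infty\le(1-\alpha)\log n$, then $\min_{\sg\in\Sigma_n}\Pr_{\sg}\big(\err(\hs,\sg)\le e^{-(1+\alpha)\Ex}\big)\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $W_{\sg,v}=\{\x\in\{\pm1\}^n:x_v\sigma_v\sum_{u\ne v}x_u\sigma_u<0\}$. The sum has an odd number of terms, so $W_{\sg,v}$ and $W_{\sg^v,v}$ are complementary. Moreover,
\begin{equation}\label{eq:count}
|\{v:\x\in W_{\sg,v}\}|\le2n\err(\x,\sg).
\end{equation}
Indeed, if $\x^\top\sg\neq0$, then $|\x^\top\sg|\ge2$ and the left side equals $n\err(\x,\sg)$. Otherwise $\err(\x,\sg)=1/2$.

For $\beta\in[0,1]$, let $\mathcal B_{\sg}=\{\x:\err(\x,\sg)\le\beta\}$ and
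\[
m_\beta=\max_{\sg\in\Sigma_n}\E_{\sg}\big[\err(\hs,\sg)\,\mathbf 1\{\err(\hs,\sg)\le\beta+1/n\}\big].
\]
Apply Lemma~\ref{lem:tie} to a balanced $\sg$ with the set $W_{\sg,v}\cap\mathcal B_{\sg}$, and to $\sg^v$ with the set $W_{\sg^v,v}\cap\mathcal B_{\sg}$. Add the two inequalities, and average over a uniform balanced $\sg$ and a uniform $v$.

By \eqref{eq:count}, the first probability averages to at most $2m_\beta$. Given $\sg^v$, the vertex $v$ is uniform over the larger community of $\sg^v$, so the second averages to at most $4m_\beta$. Writing $\bar Q$ for the average of $\Q_{\sg,v}(\hs\in\mathcal B_{\sg})$, we get
\[
6m_\beta+2\delta/\epsilon\ \ge\ e^{-(1+o(1))\Ex}\big(\bar Q-o(1)\big).
\]
With $\beta=1$ we have $\bar Q=1$, which proves (i). For (ii), take $\beta=e^{-(1+\alpha)\Ex}\ge1/n$. Then $m_\beta\le2\beta$, which forces $\bar Q\to0$. By Lemma~\ref{lem:hidden}, the average of $\Pr_{\sg}(\hs\in\mathcal B_{\sg})$ also tends to zero.
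\end{proof}

\subsection{Noise-Reduction Refinement Mechanism}

Fix $\alpha\in(0,1)$. From now on, $c,C$ and their indexed variants are positive constants that depend only on $\alpha$, and $n$ is large. Choose $\kappa\in(0,1/25)$ so that $L=\log(16/\kappa)$ satisfies $24\kappa L\le\alpha/2$. Set
\[
\lambda=\min\{\epsilon,\theta^*,L\},\qquad H=\lambda\mu,\qquad R=\lceil1/\kappa\rceil,\qquad T=(1-\kappa)\mu,\qquad t_j=\frac{(1-\kappa)\lambda\,j}{2R+1}.
\]
Lemma~\ref{lem:J} gives
\begin{equation}\label{eq:scales}
(1-\kappa)\Ex\le J(\lambda)\le H\le4LJ(\lambda),\qquad p\lambda\le2L(p-q),\qquad np\lambda^2\le4LH.
\end{equation}
Let $B_{uv}=A_{uv}-(p+q)/2$ for $u\ne v$, and $B_{vv}=0$. Then $\E B_{uv}=\mu\sigma_u\sigma_v/n$ for $u\neq v$.

Algorithm~\ref{alg:refine} takes an initial labeling $\ta$ and shows each vertex its vote at increasing precision $t_1<t_2<\cdots$. A vertex whose vote looks weak leaves, and its neighbors stop using their edges to it. If it leaves at precision $t_j$, those neighbors have spent only $t_j$ on these edges. The vertex can then spend the entire remainder on one last vote.

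Releasing a fixed statistic with decreasing, correlated noise is due to \cite{khp}; see also \cite{ligett}. Here the statistic changes between rounds, and the two endpoints of an edge share a budget.

\begin{algorithm}[t]
\caption{Noise-Reduction Refinement}\label{alg:refine}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Adjacency matrix $\A$, labeling $\ta\in\{\pm1\}^n$.
\STATE Draw independent $\xi_{v,l}\sim\Lap(1/t_l)$ for $v\in[n]$, $l\in[2R]$. Put $Z_{v,j}=\sum_{l=j}^{2R}\xi_{v,l}$.
\STATE Set $U_0=[n]$ and $\w^{(0)}=\ta$.
\FOR{$j=1$ to $R$}
\STATE For $v\in U_{j-1}$, compute $Y_{v,j}=(\B\w^{(j-1)})_v+Z_{v,j}$.
\STATE Set $U_j=\{v\in U_{j-1}:|Y_{v,j}|\ge T\}$ and $w^{(j)}_u=\tau_u\mathbf 1\{u\in U_j\}$ for all $u$.
\STATE For $v\in U_{j-1}\setminus U_j$, set $\hat\sigma_v=\sign\big((\B\w^{(j)})_v+Z_{v,2R+1-j}\big)$.
\ENDFOR
\STATE For $v\in U_R$, set $\hat\sigma_v=\sign(Y_{v,R})$.
\STATE \textbf{Output:} $\hs$.
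\end{algorithmic}
\end{algorithm}

\subsubsection{Auxiliary Results for the Refinement Mechanism}

\begin{lemma}[Privacy]\label{lem:privacy}
For every fixed $\ta$, the tuple $(U_1,\dots,U_R,\hs)$ is $(1-\kappa)\lambda$-edge DP.
\end{lemma}
\begin{proof}
Fix a value of the tuple, and let $\A,\A'$ differ in the pair $\{u,v\}$. The value determines all the vectors $\w^{(j)}$. It occurs exactly when certain noisy votes $(\B\w^{(j)})_y+Z_{y,l}$ fall in prescribed sets. Call $l$ the level of such a vote. Only votes of $u$ and $v$ depend on $A_{uv}$.

The votes of $v$ have strictly increasing levels, and the supports of their weight vectors are decreasing. So there is a last level $l(v)$ at which $v$ gives $u$ a nonzero weight. Passing from $\A$ to $\A'$ shifts all votes of $v$ up to level $l(v)$ by the same amount $\pm1$, and leaves its later votes unchanged. Since $Z_{v,l}$ contains $\xi_{v,l(v)}$ exactly when $l\le l(v)$, a unit shift of $\xi_{v,l(v)}$ cancels the change. The same holds for $u$. Together, the two shifts change the density of the noise by a factor of at most $\exp(t_{l(u)}+t_{l(v)})$.

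Suppose one endpoint, say $v$, leaves in round $j$ while $u\in U_j$. Then $l(u)=j$ and $l(v)=2R+1-j$. Otherwise both leave in the same round or neither leaves, and $l(u)=l(v)\le R$. In all cases $t_{l(u)}+t_{l(v)}\le(1-\kappa)\lambda$.
\end{proof}

In the rest of this subsection, $\ta$ is the output of a $\kappa\lambda$-edge DP estimator, and $\sg\in\Sigma_n$ is fixed. By composition, $(\ta,U_1,\dots,U_R,\hs)$ is $\lambda$-edge DP. Negating $\ta$ and all the noise negates $\hs$ and preserves the sets $U_j$. In the analysis we may therefore replace $\ta$ by whichever of $\pm\ta$ is closer to $\sg$. For fixed $\sg$ this is post-processing. Define
\[
S_v=\sigma_v(\B\sg)_v,\qquad \Delta_v=\max_{0\le j\le R}\big|(\B(\w^{(j)}-\sg))_v\big|,\qquad \Xi_v=\sum_{l=1}^{2R}t_l|\xi_{v,l}|.
\]
Each $\Xi_v$ is a sum of $2R$ standard exponential variables, and the $\Xi_v$ are independent of one another and of $\A$. The next lemma shows that an error costs as much noise as if $v$ had nearly the whole budget to itself.

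\begin{lemma}[Cost of an Error]\label{lem:cost}
If $\hat\sigma_v\ne\sigma_v$, then $\Xi_v\ge t_{2R}\min\{S_v,T\}-2\lambda\Delta_v$.
\end{lemma}
\begin{proof}
Drop the index $v$ and put $z_j=\sigma_vZ_{v,j}$. A vote of level $j$, multiplied by $\sigma_v$, is within $\Delta$ of $S+z_j$. For $i<l$ we have
\[
\Xi\ge t_l|z_l|\qquad\text{and}\qquad \Xi\ge t_i|z_i-z_l|+t_l|z_l|.
\]
If $v\in U_R$, an error means $S+z_R\le-T+\Delta$. Then $\Xi\ge t_R(S+T-\Delta)$, which suffices because $2t_R=t_{2R}$.

Now let $v$ leave in round $j$, and put $l=2R+1-j$ and $y=S+z_l$. An error means $y\le\Delta$. If $j=1$, then $\Xi\ge t_{2R}(S-\Delta)$. If $j\ge2$, then $v$ stayed in round $j-1$, so $|S+z_{j-1}|\ge T-\Delta$. Hence
\[
\Xi\ge t_{j-1}(T-\Delta-|y|)+t_l(S-y).
\]
Here $t_{j-1}+t_l=t_{2R}$ and $t_{j-1}\le t_l$. So $t_{j-1}|y|+t_ly$ is at most $0$ when $y\le0$, and at most $t_{2R}\Delta$ otherwise. The claim follows.
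\end{proof}

The weights $\w^{(j)}$ depend on the edges that they multiply. Privacy itself controls this dependence, through a posterior argument familiar from adaptive data analysis \cite{jung}. We use the inequality
\begin{equation}\label{eq:mgf}
\log\E e^{x(X-\pi)}\le\pi(e^x-1-x)\le\pi x^2e^{|x|},\qquad X\sim\Bern(\pi).
\end{equation}

\begin{lemma}[Decoupling]\label{lem:decouple}
There is $C_1\ge8$, depending only on $\kappa$, with the following property. Let $(g_{uv})_{u<v}$ be the output of a $\lambda$-edge DP mechanism with finite range. Suppose that $|g_{uv}|\le8/\kappa$ and that at most $M$ entries are nonzero. Then
\[
\E\exp\Big(\lambda\sum_{u<v}g_{uv}B_{uv}\Big)\le\exp(C_1MH/n).
\]
\end{lemma}
\begin{proof}
Condition on $g$ and on all entries of $\A$ except $A_{uv}$. By Bayes' rule, the conditional odds of $A_{uv}=1$ are within a factor $e^{\pm\lambda}$ of the prior odds. So the conditional probability $\pi'$ is within a factor $e^{\pm\lambda}$ of the prior probability. By averaging, this also holds when we condition on $g$ and any subset of the other entries.

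By \eqref{eq:scales}, $\pi'\le e^Lp$ and $|\pi'-(p+q)/2|\le(p-q)/2+e^Lp\lambda\le C(p-q)$. For $|x|\le8\lambda/\kappa$, inequality \eqref{eq:mgf} then bounds the conditional expectation of $e^{xB_{uv}}$ by
\[
\exp\big(C\lambda(p-q)+Cp\lambda^2\big)\le\exp(C_1H/n).
\]
Given $g$, reveal the pairs in its support one at a time and multiply these bounds.
\end{proof}

Set $\zeta=\kappa/C_1$ and $\rho=\kappa\zeta/(16R)$. Let $\mathcal G$ be the event that $\w^{(R)}$ differs from $\sg$ in at most $\zeta n$ coordinates. On $\mathcal G$, the same is true of every $\w^{(j)}$. Part (i) below is a cut-norm bound in the style of \cite{gv}.

\begin{lemma}[Few Vertices Leave]\label{lem:few}
With probability at least $1-e^{-cn\Ex}$, both of the following hold.
\begin{enumerate}
\item[(i)] $\|(\B-\E\B)\w\|_1\le\rho n\mu$ for all $\w\in[-1,1]^n$.
\item[(ii)] If $\err(\ta,\sg)\le\zeta/2$, then $\mathcal G$ occurs.
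\end{enumerate}
\end{lemma}
\begin{proof}
For fixed $\x,\w\in\{\pm1\}^n$, the form $\x^\top(\B-\E\B)\w$ is a sum of independent centered Bernoulli variables with coefficients in $[-2,2]$. Let $s=\rho/(48L)$. By \eqref{eq:mgf} and \eqref{eq:scales}, its log moment generating function at $s\lambda$ is at most $6n^2ps^2\lambda^2\le24Ls^2nH$. So it exceeds $\rho n\mu$ with probability at most $\exp(-\rho^2nH/(96L))$. A union bound over the $4^n$ choices and convexity give (i), because $H\to\infty$.

Call $v$ \emph{noisy} if $\Xi_v>t_1\kappa\mu/4$. These events are independent, and each has probability at most $4^Re^{-t_1\kappa\mu/8}\le e^{-cH}$. So at most $\zeta n/4$ vertices are noisy, except with probability $2^ne^{-cH\zeta n/4}$. A vertex that is not noisy has $|Z_{v,j}|\le\kappa\mu/4$ for all $j$.

Assume both events, and suppose $\w=\w^{(j-1)}$ differs from $\sg$ in at most $\zeta n$ coordinates. Then for every $v$,
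\[
\sigma_v((\E\B)\w)_v\ge(1-2\zeta-1/n)\mu\ge(1-\kappa/2)\mu.
\]
A vertex that leaves in round $j$ is therefore noisy or has $|((\B-\E\B)\w)_v|>\kappa\mu/4$. By (i), at most $4\rho n/\kappa=\zeta n/(4R)$ vertices are of the second kind. By induction, $\w^{(j)}$ differs from $\sg$ in at most $\zeta n/2+\zeta n/4+j\zeta n/(4R)\le\zeta n$ coordinates.
\end{proof}

\subsubsection{Main Result for the Refinement Mechanism}

\begin{theorem}\label{thm:refine}
Let $\ta$ be $\kappa\lambda$-edge DP with $\Pr_{\sg}(\err(\ta,\sg)>\zeta/2)\le\eta_1$, and put $\eta_0=\eta_1+e^{-cn\Ex}$. Algorithm~\ref{alg:refine} takes time $O(R(n+|E|))$. Its output is $\epsilon$-edge DP and satisfies
\begin{align}
\E_{\sg}\err(\hs,\sg)&\le e^{-(1-\alpha)\Ex}+\eta_0,\label{eq:risk}\\
\Pr_{\sg}\big(\err(\hs,\sg)\ge k/n\big)&\le\binom nk e^{-(1-\alpha)k\Ex}+\eta_0\qquad(1\le k\le\zeta n).\label{eq:tail}
\end{align}
\end{theorem}
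\begin{proof}
Privacy follows from Lemma~\ref{lem:privacy} and $\lambda\le\epsilon$. Each of the $R+1$ products $\B\w^{(j)}$ costs $O(n+|E|)$. By Lemma~\ref{lem:few}, $\Pr(\mathcal G^c)\le\eta_0$. Both bounds therefore follow if we show, for each fixed set $F$ of $k\le\zeta n$ vertices, that
\begin{equation}\label{eq:set}
\Pr\big(\mathcal G,\ \hat\sigma_v\ne\sigma_v\text{ for all }v\in F\big)\le e^{-(1-\alpha)k\Ex}.
\end{equation}

\emph{Step 1: the terms $\Delta_v$.} Fix an index $j_v\in\{0,\dots,R\}$ and a sign $s_v$ for each $v\in F$. Then
\[
\mathbf 1_{\mathcal G}\sum_{v\in F}s_v\big(\B(\w^{(j_v)}-\sg)\big)_v=\sum_{u<v}g_{uv}B_{uv},
\]
where $g$ is a function of $(\ta,U_1,\dots,U_R)$. It has $|g_{uv}|\le4$ and at most $\zeta nk$ nonzero entries. By Lemma~\ref{lem:decouple} applied to $2g/\kappa$, the sum exceeds $\kappa\mu k$ with probability at most $e^{-2kH+\kappa kH}$. A union bound over the $(2R+2)^k$ choices gives
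\begin{equation}\label{eq:delta}
\Pr\Big(\mathcal G,\ \sum_{v\in F}\Delta_v>\kappa\mu k\Big)\le e^{-kH}.
\end{equation}

\emph{Step 2: the noise.} Suppose $\sum_{v\in F}\Delta_v\le\kappa\mu k$ and all of $F$ is misclassified. Lemma~\ref{lem:cost} gives
\[
\sum_{v\in F}\Xi_v\ge t_{2R}\sum_{v\in F}\min\{S_v,T\}-2\kappa kH.
\]
Let $\theta=(1-\kappa)t_{2R}$, so that $(1-3\kappa)\lambda\le\theta\le\lambda$. We have $\E e^{(1-\kappa)\Xi_v}=\kappa^{-2R}$ and $e^{-\theta\min\{S_v,T\}}\le e^{-\theta S_v}+e^{-\theta T}$. By Markov's inequality conditional on $\A$, the last display has probability at most
\begin{equation}\label{eq:markov}
\kappa^{-2Rk}e^{2\kappa kH}\sum_{F'\subseteq F}e^{-\theta T(k-|F'|)}\ \E\exp\Big(-\theta\sum_{v\in F'}S_v\Big).
\end{equation}

\emph{Step 3: the graph.} Let $m_+$ and $m_-$ be the values of $\log\E e^{-\theta\sigma_u\sigma_vB_{uv}}$ for a pair within and across communities. The centering terms cancel, so $m_++m_-=-2J(\theta)/n$. Also $|m_\pm|\le C_1H/n$, by Lemma~\ref{lem:decouple} with a constant $g$ and by Jensen's inequality.

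In $\sum_{v\in F'}S_v$, a pair with one endpoint in $F'$ appears once. Each community has within $r_n/2+k$ of $n/2$ vertices outside $F'$. A pair inside $F'$ appears twice, and by Lemma~\ref{lem:decouple} it contributes at most $C_1H/n$ to the log expectation. Since $r_n\le\zeta n/2$ for large $n$, independence gives
\[
\log\E\exp\Big(-\theta\sum_{v\in F'}S_v\Big)\le|F'|\Big(-J(\theta)+\frac{C_1H}{n}\Big(r_n+2k+\frac k2\Big)\Big)\le|F'|\big(-J(\theta)+3\kappa H\big).
\]
By Lemma~\ref{lem:J}(a), $\theta T\ge J(\theta)-\kappa H$. So \eqref{eq:markov} is at most $(2\kappa^{-2R})^k\exp(-k(J(\theta)-5\kappa H))$. Concavity and \eqref{eq:scales} give
\[
J(\theta)-5\kappa H\ge(1-3\kappa-20\kappa L)J(\lambda)\ge(1-24\kappa L)\Ex\ge(1-\alpha/2)\Ex.
\]
Adding \eqref{eq:delta} and using $\Ex\to\infty$ proves \eqref{eq:set}.
\end{proof}

\subsection{Block Noisy Power Iteration Method}

The noisy power iteration of \cite{ksg} reads the whole graph in every step and pays for each reading. Algorithm~\ref{alg:power} reads a fresh block in every step. Following \cite{cms,cekkl}, it splits the vertices into $K$ groups and visits the blocks along an Eulerian circuit, which gives about $K^2/2$ steps. We add two features. Laplace noise gives pure DP. The iteration also runs on differences of paired vertices, which makes the noise in each step exactly symmetric.

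Let $\Gamma$ be a large constant, and then let $c_1$ be a small one. Let $K$ be the largest odd integer not exceeding $c_1\min\{\Ex,n^{1/3}\}$, and put
\[
m=\Big\lfloor\frac n{2K+2}\Big\rfloor\ge\frac n{4K},\qquad N=\binom K2,\qquad \nu=\frac{m(p-q)}\Gamma .
\]
By \eqref{eq:scales}, $\nu\lambda\ge H/(2K\Gamma)\ge1/(4c_1\Gamma)$ and $\nu^2/(mp)\ge\nu\lambda/(2L\Gamma)$. So for small $c_1$,
\begin{equation}\label{eq:nu}
\nu\ge\max\{1/(\kappa\lambda),\ 2\sqrt{mp},\ 1\}.
\end{equation}

\begin{algorithm}[t]
\caption{Block Noisy Power Iteration}\label{alg:power}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Adjacency matrix $\A$.
\STATE From a uniformly random ordering of the vertices, form disjoint groups $V_0,\dots,V_K$, each made of $m$ ordered pairs.
\STATE Let $i_0,\dots,i_N$ be an Eulerian circuit of the complete graph on $\{1,\dots,K\}$. Put $i_{N+1}=0$ and $\x^{(0)}=\mathbf 1$.
\FOR{$t=1$ to $N+1$, and each pair $Q=(v,v')\in V_{i_t}$}
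\STATE $x^{(t)}_Q=\sign\Big(\sum_{P=(u,u')\in V_{i_{t-1}}}(A_{uv}-A_{u'v}-A_{uv'}+A_{u'v'})\,x_P^{(t-1)}+\Lap(\nu)\Big)$.
\ENDFOR
\STATE For each vertex $v$ outside $V_0$ and $V_{i_N}$, set $\tau_v=\sign\Big(\sum_{P=(u,u')\in V_0}(A_{uv}-A_{u'v})\,x_P^{(N+1)}+\Lap(\nu)\Big)$.
\STATE \textbf{Output:} $\ta$, with $\tau_v=1$ for the remaining vertices.
\end{algorithmic}
\end{algorithm}

\subsubsection{Auxiliary Result for the Block Noisy Power Iteration}

For a pair $P=(u,u')$, let $\chi_P=(\sigma_u-\sigma_{u'})/2$, and call $P$ \emph{mixed} if $\chi_P\ne0$. Progress is measured by $h_t=\sum_{P\in V_{i_t}}\chi_Px_P^{(t)}$. Put $c_0=e^{-4}$.

\begin{lemma}[One Step]\label{lem:step}
Given the groups and all earlier steps, the signs $\chi_Qx_Q^{(t)}$ of the mixed pairs $Q\in V_{i_t}$ are i.i.d. Their mean has absolute value at least $c_0\min\{\Gamma|h_{t-1}|/m,1\}$.
\end{lemma}
\begin{proof}
Different $Q$ use disjoint entries of $\A$, none of them read before. By symmetry, assume $h=h_{t-1}\ge0$. Multiply the sum in line 5 by $\chi_Q$. The term of $P$ is then symmetric if $\chi_P=0$. Otherwise it is $\chi_Px_P^{(t-1)}$ times a copy of $X_1+X_2-X_1'-X_2'$, where the $X_i\sim\Bern(p)$ and $X_i'\sim\Bern(q)$ are independent. Two such terms of opposite signs have a symmetric sum. So, for every mixed $Q$, the sum has the law of
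\[
W_0+\sum_{i=1}^{2h}(X_i-X_i'),
\]
with $W_0$ symmetric and independent of the rest. It involves $4m$ Bernoulli variables in total.

The required mean is the expectation of $\Psi$ at this sum, where $\Psi(y)=\E\sign(y+\Lap(\nu))$. The function $\Psi$ is odd, and $\Psi'(y)=e^{-|y|/\nu}/\nu$. If every $X_i$ had parameter $q$, the expectation would be zero. Raise these parameters to $p$ one at a time. Let $W$ be the sum without the variable being raised. By Jensen's inequality, the raise increases the expectation by
\[
(p-q)\,\E[\Psi(W+1)-\Psi(W)]\ge\frac{p-q}{\nu}\exp\Big(-\frac{\E|W|+1}{\nu}\Big)>0.
\]
For the first $\min\{2h,\lceil m/\Gamma\rceil\}$ raises, $|\E W|\le\nu+1$ and $\operatorname{Var}W\le4mp\le\nu^2$. So $\E|W|+1\le4\nu$ by \eqref{eq:nu}, and each of these raises adds at least $c_0\Gamma/m$.
\end{proof}

\subsubsection{Main Result for the Block Noisy Power Iteration}

\begin{theorem}\label{thm:power}
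On every graph, Algorithm~\ref{alg:power} is $\kappa\lambda$-edge DP and runs in time $O(|E|+n^2p)$. If $\Ex\ge C\sqrt{\log n}$, then for all $\sg\in\Sigma_n$,
\[
\Pr_{\sg}\big(\err(\ta,\sg)>\zeta/2\big)\le\exp\big(-c\min\{\Ex^2,n^{2/3}\}\big).
\]
\end{theorem}
\begin{proof}
The groups do not depend on the graph. Each potential edge enters at most one noisy sum, with a coefficient $\pm1$ fixed by earlier outputs. So the algorithm is $(1/\nu)$-edge DP, and $1/\nu\le\kappa\lambda$. After the edges are sorted into blocks, the work is $O(|E|+n+Nm)=O(|E|+nK)$. Also $K=O(H)=O(np)$.

\emph{Mixed pairs.} Each community has at least $0.45n$ vertices, and a group has at most $0.1n$. Each successive pair of a given group is thus mixed with conditional probability at least $0.35$. By Hoeffding's inequality, all groups have at least $m/4$ mixed pairs, except with probability $(K+1)e^{-m/50}$. Fix such groups. Given the past, Lemma~\ref{lem:step} shows that $h_t$ is a sum of between $m/4$ and $m$ i.i.d.\ signs, with
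\[
|\E h_t|\ge\tfrac{c_0}4\min\{\Gamma|h_{t-1}|,m\}.
\]

\emph{Growth.} There is an absolute constant $c_2\le1/2$ such that, with $\ell=c_2\sqrt m$, any such sum lies in $(-4\ell,4\ell)$ with probability at most $1/4$. Indeed, if the mean of one sign lies in $[-1/2,1/2]$, every atom of the sum has mass $O(m^{-1/2})$. Otherwise Chebyshev's inequality applies. Take $\Gamma\ge16/(c_0c_2)$ and $h^*=c_0m/8$, so that $\ell<m/\Gamma<h^*$. Define
\[
\Phi(h)=\min\{1,\ell/|h|\}\,\mathbf 1\{|h|<h^*\},\qquad\Phi(0)=1.
\]
Condition on the past, with $h_{t-1}=h$. There are three cases.
\begin{itemize}
\item If $|h|<\ell$, then $\E\Phi(h_t)\le\frac14+\frac14=\Phi(h)/2$.
\item If $\ell\le|h|<m/\Gamma$, then $|\E h_t|\ge c_0\Gamma|h|/4\ge8|h|$. Chebyshev's inequality gives $\Pr(|h_t|<4|h|)\le64m/(c_0\Gamma h)^2\le\Phi(h)/4$. So again $\E\Phi(h_t)\le\Phi(h)/2$.
\item If $|h|\ge m/\Gamma$, then $|\E h_t|\ge2h^*$. Hoeffding's inequality gives $\E\Phi(h_t)\le e^{-c_0^2m/128}$.
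\end{itemize}
Iterating, $\E\Phi(h_{N+1})\le2^{-N}+2e^{-c_0^2m/128}$. Since $\Phi\ge\ell/h^*$ on $(-h^*,h^*)$, and $m\ge K^2/4$, we get $\Pr(|h_{N+1}|<h^*)\le C\sqrt n\,e^{-cK^2}$.

\emph{Final vote.} Condition on the past, with $|h_{N+1}|\ge h^*$. The noisy sums in line 7 use fresh entries and are independent. The one for $v$ has mean $\sigma_vh_{N+1}(p-q)$, of absolute value at least $c_0\Gamma\nu/8$. Its variance is at most $2mp+2\nu^2\le3\nu^2$. So $\tau_v\ne\sigma_v\sign(h_{N+1})$ with probability at most $192/(c_0\Gamma)^2$, which is at most $\zeta/8$ for large $\Gamma$. By Hoeffding's inequality, at most $\zeta n/4$ of these vertices are wrong, except with probability $e^{-\zeta^2n/32}$. The remaining vertices number $4m\le\zeta n/4$.

The total failure probability is at most $Cne^{-cK^2}$. The assumption on $\Ex$ absorbs the factor $Cn$.
\end{proof}

\subsection{The Privacy--Accuracy Tradeoff}

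For smaller $\Ex$, we obtain polynomial time from the following result of \cite[Thms.~1.2 and~7.1]{css}. For each $\zeta'\in(0,1/2)$ there is a constant $C_{\zeta'}$, and for each $\epsilon'\in(0,1]$ an $\epsilon'$-edge DP algorithm with running time $\operatorname{poly}(n,1/\zeta',\log(1/\epsilon'))$, such that the following holds. If $\gamma^2d\ge C_{\zeta'}$ and $\epsilon'\gamma d\ge C_{\zeta'}$, then for every $\sg$ the error is at most $\zeta'$ with probability $1-e^{-\Omega(n)}$. We use this result only in part (b) below.

\begin{theorem}[Minimax Exponent]\label{thm:main}
Let $0<q<p\le1/2$ and $\Ex\to\infty$, and fix $\alpha\in(0,1)$. For large $n$, there are $\epsilon$-edge DP estimators that satisfy \eqref{eq:risk} and \eqref{eq:tail} for all $\sg\in\Sigma_n$, in each of the following forms.
\begin{enumerate}
\item[(a)] Time $O(|E|+n^2p)$ and $\eta_0=\exp(-c\min\{\Ex^2,n^{2/3}\})$, provided $\Ex\ge C\sqrt{\log n}$.
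\item[(b)] Polynomial time and $\eta_0=e^{-\Omega(n)}$.
\item[(c)] Exponential time and $\eta_0=e^{-cn\Ex}$.
\end{enumerate}
Consequently, for $0\le\delta\le\epsilon e^{-(1+\alpha)\Ex}$,
\[
\mathcal R^*(\epsilon,\delta)=\exp\big(-(1+o(1))\Ex\big).
\]
Risk at most $2e^{-(1-\alpha)\Ex}$ is attained in polynomial time when $\Ex=o(n)$. When $C\sqrt{\log n}\le\Ex\le\sqrt n$, it is attained in time linear in the expected number of edges.
\end{theorem}
\begin{proof}
We apply Theorem~\ref{thm:refine} to three choices of $\ta$. For (a), use Theorem~\ref{thm:power}. For (b), use the result of \cite{css} with $\zeta'=\zeta/2$ and $\epsilon'=\kappa\lambda$. Its hypotheses hold because $\epsilon'\gamma d=\kappa H\to\infty$ and, by \eqref{eq:scales}, $\gamma^2d\ge H/(4L)\to\infty$. Also $1/n\le\epsilon'\le1$.

For (c), use the exponential mechanism \cite{mt}, as in \cite{chen}. Sample $\ta\in\{\pm1\}^n$ with probability proportional to $\exp(\kappa\lambda\,\ta^\top\B\ta/4)$. One edge changes $\ta^\top\B\ta$ by $2$, so this is $\kappa\lambda$-edge DP. We have $\ta^\top(\E\B)\ta=\frac\mu n((\sg^\top\ta)^2-n)$. On the event of Lemma~\ref{lem:few}(i), every $\ta$ with error above $\zeta/2$ therefore satisfies
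\[
\sg^\top\B\sg-\ta^\top\B\ta\ge(\zeta-2\rho)n\mu\ge\zeta n\mu/2.
\]
Such labelings have total probability at most $2^ne^{-\kappa\zeta nH/8}\le e^{-cn\Ex}$.

Part (c) holds for every $\alpha>0$, so $\mathcal R^*(\epsilon,\delta)\le e^{-(1-o(1))\Ex}$. Theorem~\ref{thm:lower}(i) gives the reverse inequality. In the two ranges stated last, $\eta_0\le e^{-\Ex}$.
\end{proof}

\begin{corollary}[Threshold for $(\beta,\eta)$-Accurate Recovery]\label{cor:beta}
Let $\beta\to0$, $\beta n\to\infty$ and $\log(1/\eta)=o(\beta n\log(1/\beta))$. Suppose that either $\eta\le\beta$, or $\limsup\eta<1$ and $\limsup\Ex_\infty/\log n<1$. For large $n$, an $\epsilon$-edge DP, $(\beta,\eta)$-accurate estimator
\[
\text{exists if }\ \liminf\frac{\Ex}{\log(1/\beta)}>1,\qquad\text{and does not exist if }\ \limsup\frac{\Ex}{\log(1/\beta)}<1.
\]
\end{corollary}
\begin{proof}
Non-existence is Theorem~\ref{thm:lower}(i) in the first case, and Theorem~\ref{thm:lower}(ii) with small $\alpha$ in the second. For existence, choose $\alpha$ with $(1-\alpha)\Ex\ge(1+\alpha)\log(1/\beta)$. Apply Theorem~\ref{thm:main}(c) with $k=\lfloor\beta n\rfloor+1$. Since $\binom nk\le(e/\beta)^k$, the failure probability is at most $\exp(-k(\alpha\log(1/\beta)-1))+e^{-cn\Ex}\le\eta$.
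\end{proof}

\begin{corollary}[Logarithmic Degrees]\label{cor:log}
Fix $a>b>0$ and $\epsilon>0$, and let $p=a\log n/n$ and $q=b\log n/n$. Put $\theta=\min\{\epsilon,\frac12\log(a/b)\}$ and $\psi=\frac12(1-e^{-\theta})(a-be^\theta)$. Then $\mathcal R^*(\epsilon,0)=n^{-\psi+o(1)}$. If $\psi>1$, an $\epsilon$-edge DP algorithm with running time $O(|E|+n\log n)$ recovers all labels with probability $1-o(1)$.
\end{corollary}
\begin{proof}
Here $\Ex=(\psi+o(1))\log n$. Apply Theorem~\ref{thm:main}, using part (a) with $k=1$ and $(1-\alpha)\psi>1$ for the second claim.
\end{proof}

\begin{remark}[The Price of Privacy]
For $\epsilon\ge\theta^*$, privacy costs nothing in the exponent. In Corollary~\ref{cor:log}, the condition $\psi>1$ then reads $\sqrt a-\sqrt b>\sqrt2$. This is the non-private exact recovery threshold \cite{abbe}, now reached under pure DP in linear time. For $\epsilon<\theta^*$ the exponent is strictly smaller. If $\epsilon=o(\min\{\theta^*,1\})$, then $\Ex\sim\epsilon n(p-q)/2$. When $\Ex\le(1-\alpha)\log n$, allowing $\delta=n^{-2}$ does not improve the exponent, because $\Ex\to\infty$ forces $\epsilon\ge1/n$.
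\end{remark}

Table~\ref{tab:compare} places these guarantees beside the earlier ones.

\begin{table}[t]
\centering
\caption{Edge DP recovery guarantees for the binary SBM.}\label{tab:compare}
\begin{tabular}{llll}
\toprule
Method & Privacy & Time & Error rate\\
\midrule
Noisy power iteration \cite{ksg} & $(\epsilon,\delta)$ & near-linear & $O\big(\log n\,\log(1/\delta)/(\epsilon^2(p-q)^2n)\big)$\\
Exponential mechanism \cite{chen} & pure & exponential & $\exp(-\Omega(\min\{\gamma^2d,\epsilon\gamma d\}))$\\
Sketch-and-decode \cite{css} & pure & polynomial & $o(1)$ as $\gamma^2d,\ \epsilon\gamma d\to\infty$\\
Disjoint stars \cite{cekkl} & $(\epsilon,\delta)$ & near-linear & $0$ if $\gamma^2d\gtrsim\log n$ and $d\gtrsim\epsilon^{-2}\log(1/\delta)\sqrt{\log n}$\\
Theorem~\ref{thm:main} & pure & linear if $C\sqrt{\log n}\le\Ex\le\sqrt n$ & $\exp(-(1-\alpha)\Ex)$, optimal exponent\\
\bottomrule
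\end{tabular}
\end{table}

\section{Conclusion}

Edge privacy changes the minimax error exponent of the binary SBM in exactly one way: it caps the Chernoff tilt at $\epsilon$. Adaptive sharing of each edge's budget attains this exponent, in linear time over a range that includes logarithmic degrees.

Three questions remain. First, when $\Ex_\infty$ exceeds $\log n$ and $\epsilon<\theta^*$, our lower bound concerns the expected error and small $\eta$. It does not show that $\psi>1$ is necessary for exact recovery with slowly vanishing failure probability. Second, we do not obtain linear time for $\Ex=o(\sqrt{\log n})$. Third, our algorithms use $p$ and $q$ and handle two communities, so unknown parameters and more communities require further work.

\end{document}
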